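\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\s}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\epsilon}
\newcommand{\db}{\bar\delta_n}
\newcommand{\B}{\boldsymbol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The double cone test of linearity: a necessary and sufficient condition for consistency, and exact detection rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The double cone test of Sen and Meyer compares a linear fit with the better of a convex and a concave fit. Its consistency with several predictors and no Lipschitz constraint was left as a conjecture. We prove the conjecture and find the exact condition on the design. For any atomless design distribution with a second moment, and any errors with finite variance, the test is consistent against every square-integrable non-affine regression function if and only if a vanishing fraction of the design points are vertices of their convex hull. If the condition fails, the power tends to zero at some smooth alternative. For normal errors we also find the rate at which local alternatives are detected, whether or not they are convex or concave. It is $n^{-1/2}(\log n)^{d/4}$ on polytopes of dimension $d\le3$, and $n^{-(d+3)/(4d+4)}$ on curved domains of dimension $d\le5$. In higher dimensions, except on four-dimensional polytopes, we find the exact rate for the most easily detected direction. The rates rest on a power theorem for general cones.

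\section{Introduction}
Suppose that we observe
\begin{equation}\label{model}
Y=\theta_0+\sigma\eps\in\R^n,
\end{equation}
where $\sigma>0$ is unknown and the coordinates of $\eps$ are independent draws from a distribution $G$ with mean 0 and variance 1. To test whether $\theta_0$ lies in a linear space $\s$, Sen and Meyer (2013) embed $\s$ in a closed convex cone $\I$. Their statistic $T$ is the fraction of the residual sum of squares that is removed by fitting over $\I\cup(-\I)$ instead of $\s$. Their main theorem states that the power tends to one, even for $\theta_0$ outside this double cone, under two hypotheses:
\begin{itemize}
\item[(H1)] when the mean is in the cone, the least squares fit has squared error $o_p(n)$;
\item[(H2)] the larger of the squared distances from $\s$ to the projections of $\theta_0$ on $\I$ and $-\I$ grows linearly in $n$.
\end{itemize}

The leading application has $\theta_{0i}=\phi_0(X_i)$ with $X_i\in\R^d$, where $\s$ and $\I$ consist of the evaluations of affine and of convex functions. For $d\ge2$, Sen and Meyer did not verify (H1), the obstacle being over-fitting near the boundary of the design. They proved consistency for a modified statistic, which requires a Lipschitz bound, and conjectured it for $T$ itself under suitable conditions on the design.

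We identify those conditions. Let $X_0,X_1,\ldots$ be i.i.d.\ with law $\mu$, and put
\begin{equation}\label{tau}
\tau=\tau(\mu):=\lim_{n\to\infty}\Pr\{X_0\notin\conv(X_1,\ldots,X_n)\}.
\end{equation}
For atomless $\mu$ this is the limiting expected fraction of design points that are vertices of the convex hull. Theorem~\ref{main} shows that for such $\mu$ the test is consistent against all non-affine $\phi_0\in L_2(\mu)$ \emph{if and only if} $\tau=0$. We also replace (H2) by a much weaker requirement (Theorem~\ref{general}), which is sharp enough to give exact detection rates. Three examples illustrate the results.

\medskip
{\bf Example 1:} Let the predictors have a Lebesgue density, or let some be categorical and the rest have a conditional density. Then $\tau=0$. The test is consistent in every dimension, with only second moments required of the predictors, the regression function and the errors.

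\medskip
{\bf Example 2:} Let $d\ge2$. Draw $X_i$ uniformly from the unit sphere with probability $p$, and uniformly from the unit ball otherwise. However small $p>0$ is, there is a smooth non-affine $\phi_0$ at which the power tends to zero.

\medskip
{\bf Example 3:} Let the errors be normal and $\phi_0=a_n\phi$, where $\phi$ is any bounded non-affine function. For the uniform design on $[0,1]^d$ with $d\le3$, the limiting power passes from the level of the test to one at $a_n\asymp n^{-1/2}(\log n)^{d/4}$. On a ball with $2\le d\le5$ it does so at $a_n\asymp n^{-(d+3)/(4d+4)}$. Hypothesis (H2) excludes every sequence $a_n\to0$.

\medskip
Seijo and Sen (2011) and Lim and Glynn (2012) proved that multivariate convex regression is consistent on interior compact sets. The closest result to (H1) is due to Kur et al.\ (2024). They bound the risk of the unconstrained fit for normal errors and a regular grid in a polytope, which gives (H1) for those designs. The random design risk bounds of Han and Wellner (2016), Kur et al.\ (2019), Wang (2026) and Cheng and Zhang (2026) concern fits with bounded values or slopes, so they do not apply to $T$.

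The power of the likelihood ratio test against a single cone was analysed by Wei et al.\ (2019) and Han et al.\ (2022). Their results assume normal errors of known variance and a mean \emph{inside} the cone. They show that a squared signal much larger than $\sqrt\delta$ is then detected, where $\delta$ is the statistical dimension. A goodness-of-fit test must also handle means outside the cone, and we show that the same threshold holds for them in the settings of Example 3. Among other tests of linearity, that of Stute (1997) has non-trivial power at distance $n^{-1/2}$, and that of H\"ardle and Mammen (1993) at a distance depending on a bandwidth.

Section~\ref{prelim} fixes notation, and Section~\ref{power} states the two main theorems. Section~\ref{examples} returns to the examples and derives the rates. Section~\ref{ext} treats fixed designs and the bootstrap, and Section~\ref{disc} lists what remains open. The longer proofs are in the Appendix.

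\section{Preliminaries}\label{prelim}
We assume that $\dim\s$ is bounded as $n$ grows, and usually omit $n$ from the notation. Let $Q$, $\Pi_\I$ and $\Pi$ be the projections onto $\s^\perp$, $\I$ and $\Omega:=\I\cap\s^\perp=Q\I$. Then $\Pi_\I y=(y-Qy)+\Pi y$, and
\begin{equation}\label{var}
\|\Pi y\|^2=\langle y,\Pi y\rangle=\max_{u\in\Omega}\{2\langle y,u\rangle-\|u\|^2\},\qquad
\langle y-\Pi y,u\rangle\le0\quad(u\in\Omega).
\end{equation}
The same identities hold for $\Pi_\I$ and $\I$. The function $\|\Pi y\|^2$ is convex with gradient $2\Pi y$, and $\Pi$ is 1-Lipschitz. Put
\[
M(y):=\max\{\|\Pi y\|,\|\Pi(-y)\|\}=\sup\{|\langle y,u\rangle|:u\in\Omega,\ \|u\|\le1\}.
\]
This is a seminorm, and $M(y)=M(Qy)\le\|Qy\|$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{Testing}
The statistic is $T(y)=M(y)^2/\|Qy\|^2$, with $0/0=0$. Fix $\alpha\in(0,1)$ and let $c_\alpha$ be the $(1-\alpha)$-quantile of $T(\eps)$. The test rejects if $T(Y)>c_\alpha$. With
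\[
\theta:=Q\theta_0/\sigma
\]
we have $T(Y)=T(\theta+\eps)$. A random design is taken to be independent of $\eps$. In that case $c_\alpha$ is computed conditionally on the design, and power means the unconditional probability of rejection.

For a standard normal vector $g$ define, again conditionally on the design,
\[
\delta:=\E\|\Pi g\|^2,\qquad m:=\E\,\Pi g .
\]
Then $m\in\s^\perp$ and $\|m\|^2\le\delta\le n$. Also $\delta\ge1/2$ if $\I\ne\s$. We use the following result of Goldstein et al.\ (2017); see also Han et al.\ (2022, Lemma 2.4 and Theorem 3.8).

\begin{lemma}\label{clt}
The variance of $\|\Pi g\|^2$ lies in $[2\delta,4\delta]$. If $\delta\to\infty$, then $\|\Pi g\|^2$, standardized, converges in law to $N(0,1)$.
\end{lemma}

\subsection{Convex functions}
For a function $f$ we write $\B f=(f(X_i))_{i\le n}$ and $f_-=\max(-f,0)$. Suppose that $\mu$ has a finite second moment. For $\phi\in L_2(\mu)$, let $\phi^\perp$ be the residual from its projection on the affine functions. We call $\phi$ \emph{non-affine} if $\phi^\perp\neq0$ in $L_2(\mu)$. A \emph{hinge} is a function $(\langle w,x\rangle-t)_+$.

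\begin{lemma}\label{hinge}
If $\phi$ is non-affine, then $\int\phi^\perp h\,d\mu\ne0$ for some hinge $h$.
\end{lemma}
\begin{proof}
Otherwise, taking right derivatives in $t$ shows that the signed measure $\phi^\perp d\mu$ vanishes on all open half-spaces. Its Fourier transform is then zero.
\end{proof}

For a parallelepiped $P$, let $tP$ be its dilation by $t$ about its centre.

\begin{lemma}\label{lip}
Let $P=[-1,1]^k$. Suppose that $f$ is convex, $f\le b$ on $2P$, and $f(z)\ge-b$ for some $z\in P$. Then $|f|\le7b$ on $2P$, and $f$ is $8b$-Lipschitz on $P$.
\end{lemma}
\begin{proof}
For $y\in2P$ the point $z'=z+(z-y)/3$ lies in $2P$, so $f(y)\ge4f(z)-3f(z')\ge-7b$. Any segment in $P$ can be prolonged by one unit within $2P$, and convexity then bounds its slope by $8b$.
\end{proof}

\section{Asymptotic power of the test}\label{power}
\subsection{General cones}
Define the \emph{drift}
\begin{equation}\label{drift}
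\Lambda(\theta):=\max_{\vartheta\in\{\theta,-\theta\}}\left\{2\langle\vartheta,m\rangle+\|\Pi(\vartheta-m)\|^2\right\}.
\end{equation}
The following theorem is proved in Section~\ref{pfgeneral}.

\begin{thm}\label{general}
Consider model \eqref{model} with any closed convex cones $\I\supsetneq\s$.
\begin{itemize}
\item[(i)] If $M(\theta)^2\gg\{1+\E M(\eps)^2\}(1+\|\theta\|^2/n)$, the power tends to 1.
\item[(ii)] If $G$ is normal and $\Lambda(\theta)\gg\sqrt\delta+\delta\|\theta\|^2/n$, the power tends to 1.
\item[(iii)] If $G$ is normal, $1\ll\delta\ll n$ and $|\langle\theta,m\rangle|+\|\theta\|^2\ll\sqrt\delta$, the power tends to $\alpha$.
\end{itemize}
For a random design it suffices that the hypotheses hold in probability.
\end{thm}

The argument of Sen and Meyer covers the case $\E M(\eps)^2=o(n)$ and $M(\theta)^2\asymp\|\theta\|^2\asymp n$ of part (i). If $\theta\in\Omega$, taking $u=\theta$ in \eqref{var} gives $\Lambda(\theta)\ge\|\theta\|^2$. Part (ii) then recovers the threshold $\sqrt\delta$ of Wei et al.\ (2019) when $\delta=o(n)$. Its new content concerns means outside the double cone.

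\begin{remark}\rm
For normal errors and $\|\theta\|^2=O(n)$, part (i) replaces (H2) by $M(\theta)^2\gg\delta$. When $\delta\to\infty$, no fixed multiple of $\delta$ would do. To see this, draw $\theta=tQg'$ with $g'$ an independent copy of $g$. Then $T(\theta+g)$ has the null distribution, while $M(\theta)^2/\delta$ and $\|\theta\|^2/n$ tend to $t^2$ in probability. So some deterministic sequence with these limits has power at most $\alpha+o(1)$.
\end{remark}

\subsection{The convex/concave cone}
From now on $\s=\{\B f:f\text{ affine}\}$, $\I=\{\B f:f\text{ convex on }\R^d\}$ and $\theta_0=\B\phi_0$. Our main result is proved in Section~\ref{pfmain}.

\begin{thm}\label{main}
Let $d\ge1$, let the $X_i$ be i.i.d.\ from any $\mu$ with a finite second moment, and let $G$ have mean 0 and variance 1. For each $\phi_0\in L_2(\mu)$, $T(Y)$ converges a.s.\ to a constant $\kappa(\phi_0)$, and $\tau/2\le\kappa(0)\le\tau$. Moreover:
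\begin{itemize}
\item[(i)] If $\tau=0$, then for every non-affine $\phi_0\in L_2(\mu)$ we have $\kappa(\phi_0)>0$, and the power tends to 1.
\item[(ii)] If $\tau>0$ and $\mu$ is atomless, the power tends to 0 for some non-affine, infinitely differentiable $\phi_0$ with compact support.
\item[(iii)] $\|\Pi_\I Y-\theta_0\|^2=o_p(n)$ for every convex $\phi_0\in L_2(\mu)$ if and only if $\tau=0$.
\end{itemize}
\end{thm}

The failure in (ii) comes from the denominator of $T$. Over-fitting at the vertices keeps $c_\alpha$ away from zero. A rapidly oscillating departure elsewhere adds much to the residual sum of squares and little to either fit, so it pushes $T$ below $c_\alpha$.

To compute $\tau$, set
\[
A:=\{x:\Pr(x\in\conv(X_1,\ldots,X_{d+1}))>0\}.
\]
If $x\in A$, splitting the sample into independent blocks shows that $\Pr\{x\in\conv(X_1,\ldots,X_n)\}\to1$. If $x\notin A$, this probability is zero for all $n$, by Carath\'eodory's theorem. Hence
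\begin{equation}\label{core}
\tau=1-\mu(A),
\end{equation}
and a.s.\ every $X_i\notin A$ lies outside the convex hull of the other design points.

\section{Examples}\label{examples}
\subsection{Example 1}
An interior point of the convex hull of the support is interior to the hull of finitely many support points. It remains so when these points are moved slightly, so it belongs to $A$. The boundary of a convex set is Lebesgue null, and thus $\tau=0$ whenever $\mu$ has a density. The same argument applies to a density on any affine subspace, including a single point. The set $A$ of a countable mixture contains the corresponding set of each component. So all countable mixtures of such laws have $\tau=0$, and Theorem~\ref{main}(i) applies.

\subsection{Example 2}
The open ball is contained in $A$. A point of the sphere is in the hull of the sample only if it is itself sampled, so it is not in $A$. Thus $\tau=p$, and Theorem~\ref{main}(ii) applies. Similarly, $\tau=1$ if the predictors include both an atomless variable and its square.

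\subsection{Example 3}
We work under the following condition.
\begin{itemize}
\item[(C)] $\mu$ is concentrated on a convex body $K\subset\R^d$, on which it has a density bounded between two positive constants.
\end{itemize}
Call $K$ \emph{curved} if $d\ge2$ and its boundary is $C^2$ with positive Gauss curvature. Put $\gamma=(d-1)/(d+1)$ and define four sequences as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
$K$&$\db$&$\beta_n$&$r_n=\db^{1/2}/\beta_n$&$s_n=\beta_n/n$\\\hline
polytope, $d\le3$&$(\log n)^d$&$n^{1/2}\db^{1/4}$&$n^{-1/2}(\log n)^{d/4}$&$r_n$\\
curved, $d\le5$&$n^\gamma$&$n^{1/2}\db^{1/4}$&$n^{-(d+3)/(4d+4)}$&$r_n$\\
polytope, $d\ge5$&$n^{1-4/d}$&$(n\db)^{1/2}$&$n^{-1/2}$&$n^{-2/d}$\\
curved, $d\ge6$&$n^\gamma$&$\db$&$n^{-(d-1)/(2d+2)}$&$n^{-2/(d+1)}$
\end{tabular}
\end{center}
Outside the table, set $\db=(\log n)^6$ for a polytope with $d=4$, and $\db=n^\gamma$ for any other $K$. We write $U_n\asymp_p b_n$ if $U_n>0$ with probability tending to one, and both $U_n/b_n$ and $b_n/U_n$ are $O_p(1)$.

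The next two results control $\delta$ and $m$. They are proved in Sections~\ref{pfdim} and~\ref{pfbias}.

\begin{prop}\label{dim}
Under (C), $\E M(\eps)^2\le C\db$ for $n\ge2$, where the expectation includes the design and $C$ does not depend on $G$. In the four cases of the table, $\delta\asymp_p\db$.
\end{prop}

In particular, $T=O_p(\db/n)$ under the null hypothesis, for any errors with finite variance. For normal errors, upper bounds of this kind are due to Bellec (2018) when $d=1$, and to Kur et al.\ (2024) for grids in polytopes.

\begin{prop}\label{bias}
Under (C), $\|m\|_1=O_p(\beta_n)$ in the four cases of the table. In the last two cases there is a bounded non-affine $\phi$ with $\langle\B\phi,m\rangle\asymp_p\beta_n$.
\end{prop}

Except in the third case, this improves on the Cauchy--Schwarz bound $\|m\|_1\le\sqrt{n\delta}$. The gain is what lowers the threshold from $\delta$ to $\sqrt\delta$ in the first two cases.

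\begin{thm}\label{rates}
Assume (C) and normal errors, with $K$ as in the table. Let $\phi_0$ be an affine function plus $a_n\phi$, where $a_n>0$ and $\phi$ is bounded and non-affine.
\begin{itemize}
\item[(i)] For every such $\phi$, the power tends to $\alpha$ if $a_n\ll r_n$.
\item[(ii)] For every such $\phi$, the power tends to 1 if $a_n\gg s_n$.
\item[(iii)] For some such $\phi$, the power tends to 1 whenever $a_n\gg r_n$.
\end{itemize}
Thus $r_n$ is the exact detection rate of every direction $\phi$ in the first two cases, and of the most easily detected direction in the last two.
\end{thm}
\begin{proof}
Here $\theta=a_nQ\B\phi/\sigma$. Since $Qm=m$, we have $\|\theta\|^2\le Cna_n^2$ and $|\langle\theta,m\rangle|\le Ca_n\|m\|_1=O_p(a_n\beta_n)$. In every case $1\ll\db\ll n$ and $nr_n^2\le\db^{1/2}\le ns_n^2$. Part (i) now follows from Theorem~\ref{general}(iii).

For (ii), take $h$ from Lemma~\ref{hinge}. As $\Lambda$ is even, we may suppose that $\int\phi^\perp h\,d\mu>0$. Let $u=c'a_nQ\B h\in\Omega$, with $c'>0$ small. By \eqref{var} and the law of large numbers, with probability tending to one,
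\[
\Lambda(\theta)\ge2\langle\theta,u\rangle-\|u\|^2+2\langle\theta-u,m\rangle\ge cna_n^2-Ca_n\|m\|_1 .
\]
If $a_n\gg s_n$, the right side is $cna_n^2\{1-o_p(1)\}$. This dominates $\db^{1/2}+\db a_n^2$, so Theorem~\ref{general}(ii) applies.

Part (iii) needs proof only in the last two cases. Take $\phi$ from Proposition~\ref{bias}. By (ii) and a subsequence argument we may assume that $a_n\to0$. Then $\Lambda(\theta)\ge2\langle\theta,m\rangle\asymp_pa_n\beta_n$. This dominates $\db^{1/2}$ because $a_n\gg r_n$, and it dominates $\db a_n^2$ because $\beta_n\ge\db$.
\end{proof}

\begin{remark}\label{anyG}\rm
Lemma~\ref{hinge} also gives $M(\theta)^2\ge cna_n^2$ with probability tending to one. So, by Theorem~\ref{general}(i), the power tends to one whenever $a_n\gg(\db/n)^{1/2}$. This holds under (C) for every $K$ and every $G$.
\end{remark}

\section{Extensions}\label{ext}
\subsection{Fixed designs}
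The conjecture of Sen and Meyer was made for deterministic points. The following version is proved in Section~\ref{pffixed}. Its condition on $\mu$ holds whenever $\mu$ has a density.

\begin{thm}\label{fixed}
Let the design points be fixed in $[0,1]^d$, with empirical distribution converging weakly to $\mu$. Suppose that $\mu(U)=1$, where $U$ is the interior of the convex hull of the support of $\mu$. Let $\phi_0$ be continuous on $[0,1]^d$. If $\phi_0$ is convex, then $\|\Pi_\I Y-\theta_0\|^2=o_p(n)$. If $\phi_0$ is non-affine, convex or not, then $T(Y)$ converges in probability to a positive constant, and the power tends to 1.
\end{thm}

\subsection{Unknown error distribution}
The power statement in Theorem~\ref{main}(i) remains true if $c_\alpha$ is computed by resampling the standardized residuals. By Step 1 of Section~\ref{pfmain}, their empirical law converges a.s., in the 2-Wasserstein distance, to the standardized law $G'$ of $\phi_0^\perp(X_1)+\sigma\eps_1$. Use the quantile coupling, as in Sen and Meyer (2013). It places the resampled vector $\eps^*$ within $o_p(\sqrt n)$ of an i.i.d.\ sample $\eps'$ from $G'$ that is independent of the data. Theorem~\ref{main}, applied to $G'$, gives $M(\eps')=o_p(\sqrt n)$. Hence $T(\eps^*)$ tends to zero in probability, and so does the bootstrap critical value.

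\section{Discussion}\label{disc}
For atomless designs, consistency is decided by the limiting fraction of vertices of the convex hull. The sample version of this fraction can be computed before any response is observed.

Several questions are not settled here. For designs with atoms we have shown that $\tau=0$ is sufficient for consistency of the test, but not that it is necessary. The exact rates assume normal errors. On four-dimensional polytopes we have only the sufficient condition $a_n\gg n^{-1/2}(\log n)^3$ of Remark~\ref{anyG}. In the last two cases of the table, the rate for the hardest direction is only located between $r_n$ and $s_n$.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{general}}\label{pfgeneral}
The statement about random designs follows from the rest by conditioning and passing to a.s.\ convergent subsequences.

(i) Since $\|Q\eps\|^2/n\to_p1$, Markov's inequality gives $nc_\alpha=O\{1+\E M(\eps)^2\}$. Using a unit vector that attains $M(\theta)$, we get $M(\theta+\eps)\ge M(\theta)-O_p(1)$. Also $\|\theta+Q\eps\|^2=O_p(n+\|\theta\|^2)$. The claim follows.

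(ii) Put $F(\vartheta)=\E\|\Pi(\vartheta+g)\|^2$. For fixed $u\in\Omega$ the vector $\Pi g+u$ lies in $\Omega$. Substituting it in \eqref{var} gives
\[
\|\Pi(\vartheta+g)\|^2\ge\|\Pi g\|^2+2\langle\vartheta,\Pi g\rangle+2\langle\vartheta+g-\Pi g,u\rangle-\|u\|^2 .
\]
Take expectations and then maximize over $u$. This yields
\[
\Gamma:=\max\{F(\theta),F(-\theta)\}-\delta\ge\Lambda(\theta).
\]
By the Gaussian Poincar\'e inequality, $\|\Pi(\vartheta+g)\|^2$ has variance at most $4F(\vartheta)$. Since $\Gamma\gg\sqrt\delta$ and $\delta\ge1/2$,
\[
M(\theta+g)^2\ge\delta+\Gamma-O_p(\sqrt{\delta+\Gamma})=\delta+\Gamma\{1-o_p(1)\}.
\]
Under the null hypothesis, $M(g)^2=\delta+O_p(\sqrt\delta)$ and $\|Qg\|^2=n+O_p(\sqrt n)$. As $\delta\le n$, it follows that $nc_\alpha=\delta+O(\sqrt\delta)$. Finally, $\|\theta+Qg\|^2=n+O_p(\sqrt n+\|\theta\|^2)$, so
\[
c_\alpha\|\theta+Qg\|^2=\delta+O_p(\sqrt\delta+\delta\|\theta\|^2/n)=\delta+o_p(\Gamma).
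\]
Comparing the last two displays proves (ii).

(iii) Convexity and the Lipschitz property of the gradient give
\[
0\le\|\Pi(\theta+g)\|^2-\|\Pi g\|^2-2\langle\theta,\Pi g\rangle\le\|\theta\|^2 .
\]
The Poincar\'e inequality gives $\langle\theta,\Pi g\rangle=\langle\theta,m\rangle+O_p(\|\theta\|)$. Both facts also apply to $(-\theta,-g)$, so $M(\theta+g)^2=M(g)^2+o_p(\sqrt\delta)$. The denominators of $T(\theta+g)$ and $T(g)$ are $n+O_p(\sqrt n)$, and $\delta/\sqrt n=o(\sqrt\delta)$. Hence $nT(\theta+g)$ and $nT(g)$ both equal $M(g)^2+o_p(\sqrt\delta)$.

For any intervals $J_n$ of length $o(\sqrt\delta)$, Lemma~\ref{clt} gives
\[
\Pr\{M(g)^2\in J_n\}\le2\Pr\{\|\Pi g\|^2\in J_n\}\to0.
\]
So the power, $\Pr\{T(g)>c_\alpha\}$ and $\Pr\{T(g)\ge c_\alpha\}$ differ from one another by $o(1)$. The last two enclose $\alpha$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}
We begin with a compactness lemma. Its first part follows the idea behind the decomposition of the convex core of a measure into countably many faces (Csisz\'ar and Mat\'u\v s, 2001). Its second part is an interior bound of the kind used by Seijo and Sen (2011).

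\begin{lemma}\label{compact}
For each $\eta>0$ there are a Borel set $B$ with $\mu(B)\ge1-\tau-\eta$, and a class $\HH$ of bounded Borel functions on $B$ that is totally bounded in the supremum norm, with the following property. Almost surely, for all large $n$, every convex $f$ with $\|\B f\|^2\le n$ satisfies $f|_B\in\HH$.
\end{lemma}
\begin{proof}
Fix $x\in A$. Choose an affine subspace $L$ of least dimension such that, with positive probability, $X_1,\ldots,X_{d+1}$ lie in $L$ and contain $x$ in their hull. Let $C_L$ be the convex hull of the support of $\mu|_L$, and let $U_L$ be its interior relative to $L$. Clearly $x\in C_L$.

We claim that $x\in U_L$. If not, some non-zero affine function $\ell$ on $L$ vanishes at $x$ and is non-negative on $C_L$. A convex combination of points of $C_L$ that equals $x$ can only involve points of $L'=\{\ell=0\}$. Hence for some $k\le d+1$, with positive probability, $X_1,\ldots,X_k$ lie in $L'$ and contain $x$ in their hull. In particular $\mu(L')>0$, so we may also require the remaining points to lie in $L'$. This contradicts the choice of $L$.

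It follows that the support of $\mu|_L$ spans $L$. Thus $L$ is the affine hull of $X_1,\ldots,X_{d+1}$ with positive probability, which can be true of only countably many $L$. Each $U_L$ is a countable union of closed cubes $P\subset L$ with $2P\subset U_L$, where a cube is a point if $\dim L=0$. By \eqref{core}, we can select finitely many of these cubes, each of positive measure, whose union $B$ has $\mu(B)\ge1-\tau-\eta$.

Let $P$ be a selected cube and $z$ a vertex of $2P$. Relative to $L$, the point $z$ is interior to the hull of finitely many support points of $\mu|_L$. Surround these by balls in $L$, so small that any choice of one point from each ball has $z$ in its hull. Each ball has positive measure, so it eventually holds at least $cn$ design points. At one of them $|f|\le c^{-1/2}$. Therefore $f\le C$ at the vertices of $2P$, and so on all of $2P$. In the same way, $|f|\le C$ at some design point in $P$. By Lemma~\ref{lip}, $f$ is bounded and Lipschitz on each selected cube, with non-random constants. The Arzel\`a--Ascoli theorem completes the proof.
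\end{proof}

\noindent{\bf Step 1: the limit exists.} Put $y_i=\phi_0^\perp(X_i)+\sigma\eps_i$, so that $T(Y)=T(y)$. Apply the strong law to a basis of the affine functions in $L_2(\mu)$. It gives, a.s.,
\[
\|y-Qy\|^2=o(n),\qquad\|Qy\|^2/n\to\sigma^2+\textstyle\int(\phi_0^\perp)^2d\mu .
\]
For either sign,
\[
\|\Pi_\I(\pm y)\|^2=\sup_{f\text{ convex}}\sum_{i\le n}\{\pm2y_if(X_i)-f(X_i)^2\}
\]
is non-negative, integrable, and subadditive over consecutive blocks of observations. As in Steele (1978), Kingman's subadditive ergodic theorem shows that, after division by $n$, it converges a.s.\ to a constant. So $M(y)/\sqrt n$ has a constant limit, and therefore $T(Y)$ has one too.

Since $M$ is a seminorm bounded by $\|\cdot\|$, the limit of $M(y)/\sqrt n$ is 1-Lipschitz in $\phi_0\in L_2(\mu)$. Hence $\kappa$ is continuous. The case $\phi_0=0$ gives $c_\alpha\to_p\kappa(0)$. So the power tends to 1 if $\kappa(\phi_0)>\kappa(0)$, and to 0 if $\kappa(\phi_0)<\kappa(0)$.

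\medskip\noindent{\bf Step 2: bounds on $\kappa(0)$.} Take $B$ and $\HH$ from Lemma~\ref{compact}, and a finite $\eta$-net $\{h_k\}$ of $\HH$. For large $n$,
\begin{equation}\label{net}
\frac{M(\eps)}{\sqrt n}\le\max_k\frac1n\Big|\sum_{X_i\in B}\eps_ih_k(X_i)\Big|+\frac\eta n\sum_i|\eps_i|+\Big(\frac1n\sum_{X_i\notin B}\eps_i^2\Big)^{1/2}.
\end{equation}
The limit of the right side is at most $\eta+\sqrt{\tau+\eta}$. Hence $\kappa(0)\le\tau$.

If $X_i\notin A$, a hinge separates $X_i$ from the other design points, so the $i$th coordinate vector belongs to $\I$. Consequently
\begin{equation}\label{vertices}
\|\Pi_\I(\pm\eps)\|^2\ge\sum_{X_i\notin A}(\pm\eps_i)_+^2 .
\end{equation}
Averaging over the two signs gives $\kappa(0)\ge\tau/2$.

\medskip\noindent{\bf Step 3: parts (i) and (iii).} For $h$ as in Lemma~\ref{hinge}, $M(y)\ge|\langle y,Q\B h\rangle|/\|\B h\|$. After division by $\sqrt n$, the right side has a positive limit. Thus $\kappa(\phi_0)>0$, which proves (i).

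If $\theta_0\in\I$ and $\hat\theta=\Pi_\I Y$, then
\begin{equation}\label{basic}
\|\hat\theta-\theta_0\|^2\le\sigma\langle\eps,\hat\theta-\theta_0\rangle\le\sigma\|\Pi_\I\eps\|\,\|Y\|+\sigma\|\Pi_\I(-\eps)\|\,\|\theta_0\|.
\end{equation}
This is $o_p(n)$ when $\tau=0$. When $\tau>0$, \eqref{vertices} shows that consistency fails at $\phi_0=0$. This proves (iii).

\medskip\noindent{\bf Step 4: part (ii).} Smooth functions with compact support are dense in $L_2(\mu)$. This space is infinite-dimensional, so some of them are non-affine. If $\tau=1$, then $\I$ contains the constants and all coordinate vectors, so $\I=\R^n$. Then $c_\alpha=1$ with probability tending to one. As $T\le1$, the power tends to 0 for every $\phi_0$.

Let $0<\tau<1$. Fix $B$ and $\HH$ from Lemma~\ref{compact} with $\mu(B)>0$. Choose $\rho>0$ with $8\rho^2<\tau$, and a finite $\rho$-net $\{h_k\}$ of $\HH$. Since $\mu$ is atomless, $L_2(\mu|_B)$ is infinite-dimensional. So there is a function $\phi$ of unit norm that vanishes off $B$ and is orthogonal to all the $h_k$ and to the affine functions. The argument for \eqref{net} gives $\limsup M(\B\phi)/\sqrt n\le\rho$ a.s.

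For $\phi_0=\sigma\phi/\rho$ we therefore have $\lim M(Y)/\sqrt n\le2\sigma$, and
\[
\kappa(\phi_0)\le\frac{4\sigma^2}{\sigma^2+\sigma^2/\rho^2}\le4\rho^2<\tau/2\le\kappa(0).
\]
By continuity, $\kappa<\kappa(0)$ also at some smooth function with compact support. That function is necessarily non-affine, and by Step 1 the power there tends to 0. \qed

\subsection{A decomposition of the design space}
Assume (C), and scale $K$ to have volume 1. For $x$ in its interior, let $R(x)=(K-x)\cap(x-K)$ and $V(x)=\vol R(x)$. The set $x+R(x)$ is the Macbeath region of $x$. We use two bounds of B\'ar\'any and Larman (1988); see also B\'ar\'any (2008). For $0<t\le1$, $\vol\{V\le t\}\le Ct^{2/(d+1)}$ for every $K$, and $\vol\{V\le t\}\le Ct\log^{d-1}(2/t)$ if $K$ is a polytope.

The packing argument below goes back to Ewald et al.\ (1970). Related cap coverings were used in bounded convex regression by Han and Wellner (2016).

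\begin{lemma}\label{cover}
The interior of $K$ is covered by countably many parallelepipeds $P_j$, of volumes $v_j$, such that $4P_j\subset K$ and each point lies in at most $C$ of the sets $4P_j$. For $t\le1$, the number $N(t)$ of indices with $t/2<v_j\le t$ is at most $Ct^{-\gamma}$. If $K$ is a polytope, $N(t)\le C\log^{d-1}(2/t)$.
\end{lemma}
\begin{proof}
If $y=x+\lambda w$ with $w\in R(x)$ and $0<\lambda<1$, then
\begin{equation}\label{mac}
(1-\lambda)R(x)\subset R(y)\subset(1+\lambda)R(x).
\end{equation}
The first inclusion follows from the convexity and symmetry of $R(x)$. For the second, if $z\in R(y)$, then $x\pm z/(1+\lambda)$ is a convex combination of $y\pm z$ and $x-w$, both of which are in $K$.

Let $\lambda=1/(24d)$, and take a maximal family of disjoint sets $x_j+\lambda R_j$, where $R_j=R(x_j)$. Any set $x+\lambda R(x)$ meets one of them. For that $j$, \eqref{mac} gives $R(x)\subset2R_j$, so $x\in x_j+3\lambda R_j$. By John's theorem there is a centred parallelepiped $P_j^0$ with $P_j^0\subset R_j\subset dP_j^0$. The sets $P_j=x_j+P_j^0/8$ therefore cover the interior of $K$, and $4P_j\subset x_j+R_j/2$.

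If $y\in4P_j$, then $R_j/2\subset R(y)\subset3R_j/2$ by \eqref{mac}. So $x_j+\lambda R_j$ lies in $y+2R(y)$ and has volume at least $(2\lambda/3)^dV(y)$. By disjointness, there are at most $(3/\lambda)^d$ such $j$. Finally, $V\le Cv_j$ on $P_j$, so $tN(t)\le C\vol\{V\le Ct\}$.
\end{proof}

Let $P$ be any parallelepiped with $4P\subset K$ and volume $v$. Use affine coordinates in which $P=[-1,1]^d$. Let $\F_P$ be the class of convex functions on $P$ that are bounded by 1 and 1-Lipschitz in these coordinates. Divide $4P$ into $8^d$ unit cubes, and let $E_P$ be the event that each holds at least half its expected number of design points. Chernoff's bound gives $\Pr(E_P^c)\le Ce^{-cnv}$. On $E_P$, every convex $f$ satisfies
\begin{equation}\label{local}
f|_P\in Cb_p\F_P\quad(p=1,2),\qquad b_p:=\Big\{\frac1{nv}\sum_{X_i\in4P}|f(X_i)|^p\Big\}^{1/p}.
\end{equation}
Indeed, each unit cube contains a design point at which $|f|\le Cb_p$. The points so obtained in the $2^d$ corner cubes contain $2P$ in their hull, and Lemma~\ref{lip} applies. The constants do not depend on $P$.

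Define the disjoint cells $P_j'=P_j\setminus\bigcup_{l<j}P_l$, and put
\[
Z_j:=\sup_{f\in\F_{P_j}}\ \max_{h\in\{f,f_-\}}\Big|\sum_{X_i\in P_j'}\eps_ih(X_i)\Big| .
\]
Let $\psi(t)=t$ for $t<1$. For $t\ge1$, let $\psi(t)$ equal $1$, $\log^2(et)$ or $t^{1-4/d}$, according as $d\le3$, $d=4$ or $d\ge5$.

\begin{lemma}\label{cell}
If $nv_j\ge1$, then $\E Z_j^2\le Cnv_j\psi(nv_j)$, with $C$ independent of $j$ and $G$.
\end{lemma}
\begin{proof}
The $t$-entropy of $\F_{P_j}$ in the supremum norm is at most $Ct^{-d/2}$ (Bronshtein, 1976). The same is then true of the negative parts. Condition on the design, suppose that the cell holds $k\ge1$ points, and let $S^2$ be the sum of their $\eps_i^2$.

Symmetrize, and condition on the errors. The resulting Rademacher process is sub-Gaussian for the metric $S\|\cdot\|_\infty$. Replacing a function by one within distance $\eta$ changes the process by at most $\eta\sqrt kS$. By Dudley's chaining bound, the $L_2$ norm of the supremum is at most
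\[
CS\Big\{1+\eta\sqrt k+\int_\eta^1t^{-d/4}dt\Big\}.
\]
Take $\eta=k^{-2/d}$ and use $\E S^2=k$. The conditional second moment of $Z_j$ is then at most $Ck\psi(k)$. To finish, note that $\psi(k)\le C\psi(nv_j)\{1+k/(nv_j)\}$ and that $k$ is binomial with mean at most $Cnv_j$.
\end{proof}

We also need a bound for sums over convex sets. It is a Gaussian version of Lemma 1 of Kur et al.\ (2019). Let $w(t)$ equal $\sqrt t$, $\sqrt t\log(e+t)$ or $t^\gamma$, according as $d\le2$, $d=3$ or $d\ge4$.

\begin{lemma}\label{sets}
Let $P'$ be a Borel subset of a parallelepiped of volume $v$. Then
\[
\E\sup_{D\text{ convex}}\Big|\sum_{X_i\in D\cap P'}g_i\Big|\le Cw(nv).
\]
\end{lemma}
\begin{proof}
Put $t=nv$. If $t<1$, the trivial bound $Ct$ suffices. Otherwise let $q=\max(d-1,1)/2$. The convex subsets of the parallelepiped are covered by $\exp(H_k)$ brackets of volume $2^{-k}v$, where $H_k=C2^{kq}$ (Bronshtein, 1976; Dudley, 1999).

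Chain the lower brackets, starting from the empty set, down to a level $l$ with $2^{-l}\asymp t^{-1/(q+1)}$. By Bernstein's maximal inequality, the largest link at level $k$ has expectation at most $C\{(t2^{-k}H_k)^{1/2}+H_k\}$. The remainder is bounded by the largest sum of $|g_i|$ over the gap of a level-$l$ bracket, which has expectation at most $C(t2^{-l}+H_l)$. The total is at most
\[
C\sqrt t\sum_{k\le l}2^{k(q-1)/2}+Ct^{q/(q+1)}\le Cw(t).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{dim}}\label{pfdim}
{\bf Upper bound.} Let $\xi_j^2=Z_j^2/(nv_j)$ if $nv_j\ge1$ and $E_{P_j}$ occurs. Otherwise let $\xi_j^2=\sum_{X_i\in P_j'}\eps_i^2$. By \eqref{local} in the first case and Cauchy--Schwarz in the second, every convex $f$ satisfies
\begin{equation}\label{xi}
\Big|\sum_{X_i\in P_j'}\eps_if(X_i)\Big|\le C\xi_j\Big\{\sum_{X_i\in4P_j}f(X_i)^2\Big\}^{1/2}.
\end{equation}
We have $\E\xi_j^2\le C\psi(nv_j)$. This is immediate if $nv_j<1$. Otherwise it follows from Lemma~\ref{cell}, since the event $E_{P_j}^c$ contributes at most $Cnv_je^{-cnv_j}$.

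Sum \eqref{xi} over $j$ and use the bounded overlap. This gives $M(\eps)^2\le C\sum_j\xi_j^2$, and so
\[
\E M(\eps)^2\le C\sum_{k\ge0}N(2^{-k})\psi(n2^{-k}).
\]
For a polytope, $N(2^{-k})\le C(k+1)^{d-1}$. The sum is then at most a constant times $(\log n)^d$, $(\log n)^6$ or $n^{1-4/d}$, in the three ranges of $d$. For any other $K$ we have $d\ge2$, and the sum is at most $Cn^\gamma\sum_k(n2^{-k})^{-\gamma}\psi(n2^{-k})$. This is $O(n^\gamma)$ because $\max(0,1-4/d)<\gamma<1$. Markov's inequality now gives $\delta=O_p(\db)$.

\medskip\noindent{\bf Lower bounds.} We have $\delta+d+1\ge(\E_g\|\Pi_\I g\|)^2$, where $\E_g$ conditions on the design. Let $f_1,\ldots,f_J$ be non-negative convex functions. The vector $\sum_k1\{\langle g,\B f_k\rangle>0\}\B f_k$ lies in $\I$ and has norm at most $\|\sum_k\B f_k\|$. Its inner product with $g$ has mean $\sum_k\|\B f_k\|/\sqrt{2\pi}$. Hence
\begin{equation}\label{lower}
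\delta+d+1\ge\frac{(\sum_k\|\B f_k\|)^2}{2\pi\|\sum_k\B f_k\|^2}.
\end{equation}
We also use an occupancy fact. Among a growing number of disjoint sets of measure at least $c/n$, a fixed positive fraction contain design points, with probability tending to one. This follows from Chebyshev's inequality, as the occupancy indicators are negatively correlated.

\emph{Curved $K$.} A cap of height $t=n^{-2/(d+1)}$ has diameter of order $\sqrt t$ and volume of order $1/n$. So there are at least $cn^\gamma$ disjoint such caps. For each occupied cap, take the hinge supported on it, scaled so that $\|\B f_k\|=1$. These vectors are orthogonal. By \eqref{lower}, $\delta\ge cn^\gamma$ with probability tending to one.

\emph{Polytopes with $d\le3$.} After a translation, choose faces $\{0\}=F_0\subset\cdots\subset F_d=K$ with $\dim F_i=i$, and points $p_i\in F_i\setminus F_{i-1}$. Let $\ell_i$ be a linear function that is non-negative on $K$ and vanishes there exactly on $F_{i-1}$. The matrix $(\ell_i(p_j))$ is triangular with positive diagonal, so the $\ell_i$ and the $p_j$ are both bases. For integers $1\le k_1\le\cdots\le k_d\le(\log_2n)/(2d)$, put $|k|=\sum_ik_i$ and
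\[
f_k=2^{|k|/2}\Big(1-\sum_i2^{k_i}\ell_i\Big)_+ .
\]
There are $J\asymp(\log n)^d$ such functions.

For small $c$, the points $\sum_jt_jp_j$ with $0\le t_j\le c2^{-k_j}$ lie in $K$. At these points $\ell_i=\sum_{j\ge i}t_j\ell_i(p_j)\le2^{-k_i}/(2d)$. Thus $f_k^2\ge2^{|k|}/4$ on a set of measure at least $c2^{-|k|}\ge cn^{-1/2}$. By Chernoff's bound, $\|\B f_k\|^2\ge cn$ for all $k$, with probability tending to one.

On $K$, the function $f_k$ is supported in the box $\{0\le\ell_i\le2^{-k_i}\text{ for all }i\}$. Therefore $\int f_kf_l\,d\mu\le C2^{-\|k-l\|_1/2}$, and $\E\|\sum_k\B f_k\|^2\le CnJ$. Now \eqref{lower} gives $J/\delta=O_p(1)$.

\emph{Polytopes with $d\ge5$.} We perturb a quadratic, as in Kur et al.\ (2024). Place at least $cn$ disjoint balls of radius $t=n^{-1/d}$ in $K$, with centres $z_j$. Let $\chi$ be a smooth function supported in the unit ball and equal to 1 on the ball of radius $1/2$. Put $\chi_j(x)=\chi((x-z_j)/t)$. For small $c'$, the function
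\[
f(x)=\|x\|^2+c't^2\sum_j\operatorname{sign}\langle g,\B\chi_j\rangle\,\chi_j(x)
\]
is convex, and $\|\B f\|\le C\sqrt n$. By the occupancy fact, $\E_g\langle g,\B f\rangle\ge cnt^2$ with probability tending to one. Hence $\delta+d+1\ge cnt^4=cn^{1-4/d}$. \qed

\subsection{Proof of Proposition~\ref{bias}}\label{pfbias}
Here $\eps=g$. Write $z=\Pi g$, and let $f$ be a convex function with $\B f=z$.

\medskip\noindent{\bf Upper bound.} The idea is to work with the negative part of the fit. It carries half of the $\ell_1$ norm and, unlike the positive part, cannot be large near the boundary.

Let $b=\|z\|_1/n$ and $h=\B f_-$. Work on the event $E_{P_1}$, whose probability tends to one. By \eqref{local}, a supporting affine function of $f$ at the centre of $P_1$ has value and slope bounded by $Cb$. So $f\ge-C_0b$ on $K$, for a constant $C_0$. Since $\sum_iz_i=0$, we have $\|h\|_1=nb/2$. Hence
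\[
nb^2/4\le\|h\|^2\le C_0^2nb^2 .
\]
The function $f+f_-$ is convex, so $z+Qh\in\Omega$. By \eqref{var}, $\langle g-z,Qh\rangle\le0$. Since $\langle z,Qh\rangle=\langle z,h\rangle=-\|h\|^2$, this means that
\[
\|h\|^2\le-\langle Qg,h\rangle\le|\langle g,h\rangle|+\|g-Qg\|\,\|h\| .
\]
Combining the last two displays gives
\begin{equation}\label{l1}
\|z\|_1\le4W+C\sqrt n\,\|g-Qg\|,\qquad W:=\sup_\varphi\Big|\sum_ig_i\varphi_-(X_i)\Big| .
\end{equation}
The supremum is over convex $\varphi$ with $\|\B\varphi\|_1\le n$ and $\varphi\ge-C_0$ on $K$. As $\E_g\|g-Qg\|^2\le d+1$, we obtain $\|m\|_1\le4\E_gW+C\sqrt n$.

On $K$ we have $\varphi_-=\int_0^{C_0}1\{\varphi<-t\}\,dt$, and these level sets are convex. Lemma~\ref{sets} therefore gives $\E W\le Cw(n)$, so $\|m\|_1=O_p(w(n))$. This is $O_p(\beta_n)$ for polytopes with $d\le2$ and for all curved $K$. For curved $K$ with $d=4,5$, the reason is that $\gamma\le1/2+\gamma/4$. For polytopes with $d\ge5$, use $\|m\|_1\le\sqrt{n\delta}$.

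There remain the polytopes with $d=3$. Put $\zeta=1/\log n$. With probability tending to one, $E_{P_j}$ occurs for all $j$ with $v_j\ge\zeta$. By \eqref{local} with $p=1$, such a cell contributes at most $CZ_j/v_j$ to $W$. On the other cells use the level sets and Lemma~\ref{sets}. The resulting bound on $W$ has expectation at most
\[
C\sqrt n\sum_{v_j\ge\zeta}v_j^{-1/2}+C\sqrt n\log n\sum_{v_j<\zeta}v_j^{1/2}\le C\sqrt{n\log n}\,(\log\log n)^2,
\]
by Lemmas~\ref{cover} and~\ref{cell}. This is of smaller order than $\beta_n=\sqrt n(\log n)^{3/4}$.

\medskip\noindent{\bf Lower bound.} We are now in the last two cases of the table. We first show that $\beta_n/\|z\|_1=O_p(1)$. We claim that for each $\eta>0$, with probability tending to one,
\begin{equation}\label{split}
\|z\|^2=\langle g,z\rangle\le O_p(\db/\beta_n)\|z\|_1+\Xi\|z\|,\qquad\text{where }\E\,\Xi^2\le\eta\db .
\end{equation}

For curved $K$, let $g_i'=g_i1\{|g_i|>t\}$. Then $\langle g,z\rangle\le t\|z\|_1+M(g')\|z\|$. Proposition~\ref{dim} gives $\E M(g')^2\le C\db\E(g_1')^2$, so a large fixed $t$ yields \eqref{split}.

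For a polytope, fix a small $\zeta>0$. By \eqref{local} and Lemma~\ref{cell}, the finitely many cells with $v_j\ge\zeta$ contribute at most
\[
C\,\frac{\|z\|_1}n\sum_{v_j\ge\zeta}\frac{Z_j}{v_j}=O_p\big(\sqrt{\db/n}\big)\|z\|_1 .
\]
By \eqref{xi}, the other cells contribute at most $\Xi\|z\|$, where $\Xi^2=C\sum_{v_j<\zeta}\xi_j^2$. Here $\E\,\Xi^2\le C\db\sum_{v_j<\zeta}v_j^{1-4/d}$, and the last sum is the tail of a convergent series. This proves \eqref{split}.

By Lemma~\ref{clt} and Proposition~\ref{dim}, $\|z\|^2\asymp_p\db$. If $\eta$ is small, then $\Xi\le\|z\|/2$ with probability as close to one as we wish. Thus \eqref{split} gives $\beta_n/\|z\|_1=O_p(1)$. By Markov's inequality, also $\beta_n/\E_g\|z\|_1=O_p(1)$.

It remains to find $\phi$ with $\langle\B\phi,z\rangle\ge c\|z\|_1$. Let $x_0$ be the mean of $\mu$, and fix a cube $P$ centred at $x_0$ with $4P\subset K$. Let $D\subset P$ be the ball of radius $\rho$ about $x_0$, and set
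\[
\phi=1-1_D/\mu(D).
\]
Then $\int\phi\,d\mu=0$ and $\|\int(x-x_0)\phi\,d\mu\|\le\rho$. By the law of large numbers, the design has the following properties with probability tending to one, with $C$ independent of $\rho$:
\begin{itemize}
\item $\|\B\phi-Q\B\phi\|_\infty\le C\rho$;
\item $E_P$ occurs, and $D$ holds at most $2n\mu(D)$ design points;
\item the entries of the projection matrix onto $\s$ are at most $C/n$ in absolute value.
\end{itemize}
Subtract from $f$ a supporting affine function at $x_0$, and call the result $\varphi$. Then $\varphi\ge0$, $\varphi(x_0)=0$ and $Q\B\varphi=z$. By \eqref{local}, $\varphi\le C\rho\|\B\varphi\|_1/n$ on $D$. Therefore
\[
\langle\B\phi,z\rangle=\langle Q\B\phi,\B\varphi\rangle\ge(1-C\rho)\|\B\varphi\|_1,\qquad\|z\|_1=\|Q\B\varphi\|_1\le C\|\B\varphi\|_1 .
\]
Fix $\rho$ small and average over $g$. This gives $\langle\B\phi,m\rangle\ge c\,\E_g\|z\|_1$ with probability tending to one. Together with the upper bound, it shows that $\langle\B\phi,m\rangle\asymp_p\beta_n$. \qed

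\subsection{Proof of Theorem~\ref{fixed}}\label{pffixed}
By weak convergence, every open set of positive $\mu$-measure eventually holds a fixed positive fraction of the design points. So the last paragraph of the proof of Lemma~\ref{compact} applies with $L=\R^d$ and $U_L=U$. Take $B$ to be a finite union of open cubes with $\mu(B)\ge1-\eta$. The fraction of design points outside $B$ is then at most $\eta+o(1)$.

The right side of \eqref{net} has expectation at most $\eta+\sqrt\eta+o(1)$. Hence $M(\eps)=o_p(\sqrt n)$ and $c_\alpha\to0$. The claim for convex $\phi_0$ follows from \eqref{basic}.

Let $y=(\phi_0^\perp(X_i))_{i\le n}$. Weak convergence gives $\|y-Qy\|=o(\sqrt n)$ and $\|QY\|^2/n\to_p\sigma^2+\int(\phi_0^\perp)^2d\mu$. Also $M(Y)=M(y)+o_p(\sqrt n)$. So it suffices to show that
\[
\sup_{f\text{ convex},\ \|\B f\|^2\le n}\frac{|\langle y,\B f\rangle|}n\ \longrightarrow\ \sup_{f\text{ convex on }U,\ \int f^2d\mu\le1}\Big|\int\phi_0^\perp f\,d\mu\Big|,
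\]
since the right side is positive by Lemma~\ref{hinge}.

For the lower limit, approximate $f$ from below by maxima of finitely many of its supporting affine functions. These converge to $f$ in $L_2(\mu)$ by dominated convergence. They are continuous on $[0,1]^d$, so their empirical moments converge.

For the upper limit, take maximizers $f_n$ on the left. By the proof of Lemma~\ref{compact}, they are locally uniformly bounded above on $U$, and each is at least $-C$ at some point of a fixed compact cube in $U$. By convexity, every subsequence has a further subsequence that converges locally uniformly on $U$ to a convex function $f$. Let $\chi:U\to[0,1]$ be continuous with compact support. Along that subsequence, $\int\chi f^2d\mu\le1$ and
\[
\frac1n\sum_i(\chi\phi_0^\perp f_n)(X_i)\to\int\chi\phi_0^\perp f\,d\mu .
\]
By Cauchy--Schwarz, the corresponding sum with $1-\chi$ in place of $\chi$ is at most $\|(1-\chi)\phi_0^\perp\|_{L_2(\mu)}+o(1)$ in absolute value. Let $\chi$ increase to $1_U$ to finish the proof. \qed

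\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item B\'ar\'any, I. (2008). Random points and lattice points in convex bodies. {\em Bull. Amer. Math. Soc.}, 45:339--365.
\item B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. {\em Mathematika}, 35:274--291.
\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. {\em Ann. Statist.}, 46:745--780.
\item Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. {\em Siberian Math. J.}, 17:393--398.
\item Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.
\item Csisz\'ar, I. and Mat\'u\v s, F. (2001). Convex cores of measures on $\R^d$. {\em Studia Sci. Math. Hungar.}, 38:177--190.
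\item Dudley, R. M. (1999). {\em Uniform Central Limit Theorems}. Cambridge University Press.
\item Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. {\em Mathematika}, 17:1--20.
\item Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. {\em Ann. Appl. Probab.}, 27:1--47.
\item Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. {\em Ann. Statist.}, 50:376--406. Numbering as in arXiv:2010.03145.
\item Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\em Ann. Statist.}, 21:1926--1947.
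\item Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\item Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. {\em Ann. Statist.}, 52. arXiv:2006.02044.
\item Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. {\em Oper. Res.}, 60:196--208.
\item Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. {\em Ann. Statist.}, 39:1633--1657.
\item Sen, B. and Meyer, M. (2013). Testing against a linear regression model using ideas from shape-restricted estimation. arXiv:1311.6849.
\item Steele, J. M. (1978). Empirical discrepancies and subadditive processes. {\em Ann. Probab.}, 6:118--127.
\item Stute, W. (1997). Nonparametric model checks for regression. {\em Ann. Statist.}, 25:613--641.
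\item Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
\item Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\em Ann. Statist.}, 47:994--1024.
\end{list}

\end{document}
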